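# GAUSSIAN SURROGATES FOR MINIMAX TRANSFER LEARNING: RISK EQUIVALENCE AND ITS SHARP THRESHOLDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Closed-form solutions of minimax transfer learning have been obtained by replacing empirical distributions with Gaussian observations. Le Cam's theory supports this step only for small alphabets or smooth densities. We show that its range is much wider for squared Hilbert-norm losses and the K-L loss, under any similarity constraint between the tasks. For densities bounded above and below, the true minimax risk is bracketed by the risks of the χ²-surrogate at two proportional sample sizes. This holds at every sample size, with no condition on dimension, smoothness or convexity. For the Hellinger surrogate, which is the classical white noise model of density estimation, we find the thresholds. On $k$ symbols, it becomes risk equivalent to sampling at $n\asymp k\log k$. On $\alpha$-Hölder densities in dimension $d$, it is risk equivalent if and only if $\alpha>d/4$. In comparison, Le Cam equivalence in dimension one requires $\alpha>1/2$.

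## 1 INTRODUCTION

A basic question in transfer learning is how accurately a target distribution can be learned when a source distribution is known to be nearby. The paper *Robust Transfer Learning Based on Minimax Principle* (RTL below) states this as a minimax problem over the two samples. Since the multinomial expectation and the Kullback–Leibler (K-L) loss are hard to handle, RTL solves two Gaussian surrogates instead. One is built on the χ²-distance and the other on the Hellinger distance.

RTL leaves open whether these surrogates have the same answer as the original problem. The standard tool for such a question is Le Cam equivalence, which simulates one kind of data from the other. On $k$ symbols, the bounds of Carter (2002) and Ouimet (2021) require $k=o(\sqrt n)$. For densities on an interval, equivalence holds above smoothness $1/2$ (Nussbaum, 1996) and fails at $1/2$ (Brown & Zhang, 1998). Transfer learning is mostly used with few target samples and a very large data space, where these results do not apply.

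In this paper, we compare the risks directly. We replace the data in small pieces and control the posterior variance at each step. The contributions are as follows:

- We prove a finite-sample, dimension-free comparison between real samples and the χ²-surrogate, for every class of densities bounded above and below (Theorem 3.1).
- With an estimated reference distribution, this comparison is asymptotically exact at every positive smoothness (Theorem 4.1).
- We determine when the Hellinger surrogate is valid. The thresholds are $n\asymp k\log k$ for discrete data and $\alpha=d/4$ for continuous data (Theorems 3.4 and 4.2).

The comparisons preserve entire risk functions, so they also carry over adaptation to an unknown task distance. All proofs are in the appendices.

## 2 PROBLEM FORMULATION

### 2.1 NOTATIONS AND DEFINITIONS

Data and labels take values in a standard Borel space $\mathcal Z=\mathcal X\times\mathcal Y$. Each element $\theta$ of an arbitrary set $\Theta$ specifies a target distribution $P_\theta^{(T)}$ and a source distribution $P_\theta^{(S)}$. For example, $\Theta$ may consist of all pairs from some class that are within distance $D$. We write $H^2(P,Q)=\frac12\int(\sqrt{dP}-\sqrt{dQ})^2$.

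Let $P_\theta$ stand for either task. The experiment $\mathsf S(t)$ consists of $\lfloor t\rfloor$ i.i.d. samples from $P_\theta$. The experiment $\mathsf P(t)$ has a Poisson number of samples with mean $t$. In $\mathcal E\otimes\mathcal F$, both experiments are observed, independently given $\theta$.

For a finitely supported measure $\pi$ on $\Theta$ and a map $f$ from $\Theta$ to a separable Hilbert space, let
$$\operatorname{mmse}_\pi(f\mid\mathcal E)\triangleq\inf_{\hat f}\sum_\theta\pi(\theta)\,\mathbb E_\theta\|\hat f-f(\theta)\|^2,$$
where $\hat f$ ranges over estimators in $\mathcal E$.

**Definition 2.1** (Domination). *For $\kappa\ge1$ and $\tau\ge0$, write $\mathcal E\succeq_{\kappa,\tau}\mathcal F$ if, for all finitely supported priors $\pi$ and all bounded $f$,*
$$\operatorname{mmse}_\pi(f\mid\mathcal E)\le\kappa\operatorname{mmse}_\pi(f\mid\mathcal F)+\tau\operatorname{diam}(f(\Theta))^2 .$$

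We abbreviate $\succeq_{1,0}$ to $\succeq$. This case is the less noisy order of information theory (see Section 5.2).

**Definition 2.2** (Risk equivalence). *A surrogate $\mathsf F$ is risk equivalent to sampling on classes $\mathcal P_n$ if, for every $\epsilon\in(0,1)$, all large $n$, and every $\Theta$ with $P_\theta\in\mathcal P_n$,*
$$\mathsf S((1+\epsilon)n)\succeq_{1+\epsilon,\;n^{-1/\epsilon}}\mathsf F(n)\qquad\text{and}\qquad \mathsf F((1+\epsilon)n)\succeq_{1+\epsilon,\;n^{-1/\epsilon}}\mathsf S(n).$$

### 2.2 MINIMAX FORMULATION

We consider three kinds of loss $\ell(\theta,q)$.

- **(L1)** $\|f(\theta)-q\|^2$ for any bounded Hilbert-valued $f$. This includes the χ²-loss and the squared error for any bounded functional of the two tasks. It also includes the squared Hellinger loss, with estimates left unnormalized as in RTL.
- **(L2)** $\mathrm{KL}(P_\theta^{(T)}\|q)$, when the target densities lie in some $[a,b]\subset(0,\infty)$ relative to a fixed distribution.
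- **(L3)** The excess target error of a randomized binary classifier over the Bayes classifier, when the target distributions are dominated.

**Minimax Formulation:**
$$V(n_T,n_S)\triangleq\inf_{\hat q}\sup_{\theta\in\Theta}\mathbb E_\theta\,\ell(\theta,\hat q),\tag{1}$$
where $\hat q$ is an estimator in $\mathsf S^{(T)}(n_T)\otimes\mathsf S^{(S)}(n_S)$.

The surrogates replace each sample by a Gaussian process. Below, $W$ is standard white noise on the indicated $L^2$ space.

**Formulation 1 (χ²-surrogate).** For a reference distribution $R$, the experiment $\mathsf G_R(t)$ observes
$$Y(g)=\int g\,dP_\theta+t^{-1/2}W(g),\qquad g\in L^2(R).$$
On a finite alphabet, this is Eq. (7) of RTL. We write $V_{\mathsf G}$ for the corresponding value of (1).

**Formulation 2 (Hellinger surrogate).** With $p_\theta=dP_\theta/d\mu$, the experiment $\mathsf H(t)$ observes
$$Y(g)=2\int g\sqrt{p_\theta}\,d\mu+t^{-1/2}W(g),\qquad g\in L^2(\mu).$$
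Eq. (9) of RTL is $\mathsf H(n/2)$. Our results show that the calibration matching $n$ samples is $\mathsf H(n)$.

The next statement gives the meaning of domination.

**Proposition 2.3.** *Suppose $\mathcal E\succeq_{\kappa,\tau}\mathcal F$ and the laws in $\mathcal E$ have a common dominating probability. Fix one of the losses, and an estimator in $\mathcal F$ with risk function $\varrho$. Then some estimator in $\mathcal E$ has, simultaneously for all $\theta\in\Theta$, risk at most*
$$\kappa\varrho(\theta)+\tau\operatorname{diam}(f(\Theta))^2\ \ \text{(L1)},\qquad \kappa\varrho(\theta)+\tau b^2/a\ \ \text{(L2)},\qquad 2\kappa\varrho(\theta)+2\tau\ \ \text{(L3)}.$$

Domination passes to products (Lemma A.1), so it suffices to treat one task at a time. Under risk equivalence, the true and surrogate values of (1) for (L1) and (L2) bound each other after the sample sizes and the risk are multiplied by $1+o(1)$. The additive error decays faster than every power of $\min(n_T,n_S)$. This holds whatever relation $\Theta$ imposes between the tasks.

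## 3 ANALYSES FOR DISCRETE DATA

### 3.1 VALIDITY OF FORMULATION 1

The first result does not depend on the alphabet size, and it holds on any $\mathcal Z$.

**Theorem 3.1.** *Suppose $0<a\le dP_\theta/dR\le b$ for all $\theta$. For every integer $n\ge1$ and every $t>0$,*
$$\mathsf G_R(n/a)\succeq\mathsf S(n),\qquad \mathsf P(t)\succeq\mathsf G_R(t/b).\tag{2}$$
*Moreover, for $0\le\epsilon<1$,*
$$\mathsf S(n)\succeq_{\kappa,0}\mathsf G_R((1-\epsilon)n/b),\qquad \kappa=\min\{2,\,(1-e^{-\epsilon^2n/2})^{-1}\}.\tag{3}$$
*In particular, if both tasks satisfy the bounds, then for (L1) and (L2),*
$$V_{\mathsf G}(n_T/a,\,n_S/a)\le V(n_T,n_S)\le4\,V_{\mathsf G}(n_T/b,\,n_S/b).\tag{4}$$

**Remark 3.2.** RTL motivates the χ²-distance by assuming that the distributions are close to $R$. When $a,b\to1$, Theorem 3.1 gives risk equivalence however fast the alphabet grows, even if almost no symbol is ever sampled.

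Also, $\mathsf G_R$ is determined by the pairwise χ²-distances in the model. For an arbitrary model, these distances therefore determine the sample complexity of estimating any given $f$, up to a factor $b/a$ in the sample size and a constant in the risk.

Gaussian observations can be combined linearly without losing information. This yields an exchange rate for real samples.

**Corollary 3.3.** *Let both tasks satisfy the bounds of Theorem 3.1, with densities related by $p_\theta^{(S)}=Kp_\theta^{(T)}$ for a linear map $K$. Suppose $\gamma_-\|g\|^2\le\|Kg\|^2\le\gamma_+\|g\|^2$ in $L^2(R)$, on the span of the differences of target densities. Then*
$$\mathsf S^{(T)}\!\big(\lceil\tfrac ba(n_T+\gamma_+n_S)\rceil\big)\ \succeq_{2,0}\ \mathsf S^{(T)}(n_T)\otimes\mathsf S^{(S)}(n_S)\ \succeq_{4,0}\ \mathsf S^{(T)}\!\big(\tfrac ab(n_T+\gamma_-n_S)\big).$$

### 3.2 VALIDITY OF FORMULATION 2

The Hellinger surrogate needs no reference distribution, but it does restrict the alphabet size. Let $\mathcal D(k,p_{\min})$ be the distributions on $k\ge2$ symbols with all probabilities at least $p_{\min}$. Both parameters may depend on $n$.

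**Theorem 3.4.**

*(i) If $np_{\min}/\log n\to\infty$, then $\mathsf H$ is risk equivalent to sampling on $\mathcal D(k,p_{\min})$. For $p_{\min}=1/(2k)$, this condition is $n/(k\log k)\to\infty$.*

*(ii) There is an absolute constant $c>0$ such that risk equivalence fails on $\mathcal D(k,1/(2k))$ when $n\le ck\log k$. For some priors and some $\{0,1\}$-valued $f$,*
$$\operatorname{mmse}(f\mid\mathsf H(n))\to0,\qquad\operatorname{mmse}(f\mid\mathsf S(2n))\to\tfrac14 .$$

## 4 CONTINUOUS CASE

Let $\mathcal X=[0,1]^d$, let $\mathcal Y$ be finite, and let $\mu$ be the uniform distribution on $\mathcal Z$. Fix $\alpha>0$ and $M>1$. Let $\mathcal C(\alpha,M)$ be the densities $p\ge1/M$ such that each $p(\cdot,y)$ has $\alpha$-Hölder norm at most $M$. Ordinary density estimation is the case $|\mathcal Y|=1$.

### 4.1 FORMULATION 1 WITH AN ESTIMATED REFERENCE

RTL takes its reference distribution from the data. In the same spirit, let $\mathsf G^\star(t)$ be the following experiment. A pilot estimate $\hat r$ is computed from $\lceil\sqrt t\rceil$ samples, as in Lemma D.1. Then $\hat r$ and $\mathsf G_{\hat r}(t)$ are observed.

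**Theorem 4.1.** *For every $\alpha>0$ and every $d$, the surrogate $\mathsf G^\star$ is risk equivalent to sampling on $\mathcal C(\alpha,M)$.*

### 4.2 THE SMOOTHNESS THRESHOLD OF FORMULATION 2

**Theorem 4.2.** *The surrogate $\mathsf H$ is risk equivalent to sampling on $\mathcal C(\alpha,M)$ if and only if $\alpha>d/4$.*

*For $\alpha<d/4$, even the rates differ. Let $P^{(T)}=\mu$ and let $P^{(S)}$ range over $\mathcal C(\alpha,M)$. The minimax squared error for the task distance $H^2(P^{(T)},P^{(S)})$ is at most $1/(4n_S)$ in the surrogate. With real samples it is at least $c\,n_S^{-8\alpha/(4\alpha+d)}$ for large $n_S$.*

**Remark 4.3.** Around a reference density $r$, put $u=\sqrt p-\sqrt r$. The surrogate responds linearly to $2u$, while real samples respond linearly to $2u+u^2/\sqrt r$. In a cell holding a large but fixed expected number of samples, pairs of observations carry enough information to account for the extra term. The part left unaccounted for has total size $n^{1-4\alpha/d}$, which explains the threshold.

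For $d=1$ and $1/4<\alpha\le1/2$, the two experiments are thus not Le Cam equivalent, yet they attain the same risk functions for (L1) and (L2) in the sense of Definition 2.2 and Proposition 2.3.

## 5 RELATED WORKS

### 5.1 ASYMPTOTIC EQUIVALENCE

The closest results are the equivalence theorem of Nussbaum (1996), its quantitative form by Ray & Schmidt-Hieber (2018), and the multinomial bounds cited in Section 1. For regression in dimension $d$, the corresponding condition is $\alpha>d/2$ (Reiß, 2008). These results cover all bounded losses. Ours cover fewer losses and allow a slightly larger sample, but they apply in a wider range. Bracketing by nearby sample sizes also appears in Golubev et al. (2010).

The exponent $d/4$ is familiar from the estimation of individual integral functionals (Bickel & Ritov, 1988; Birgé & Massart, 1995). Efromovich & Samarov (1996) used this effect to show non-equivalence for regression. Our negative results use these standard constructions and moment matching (Lepski et al., 1999; Wu & Yang, 2016). The main new content is the positive direction, which holds for all priors and functionals at once.

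### 5.2 COMPARISON OF CHANNELS

The less noisy order is due to Körner & Marton (1977). Its χ² characterization (Makur & Polyanskiy, 2018) and its tensorization (Polyanskiy & Wu, 2017) are the ideas behind Definition 2.1, Lemma A.1(i), and our treatment of the K-L loss. Replacing weak observations by Gaussian ones is used for block models by Deshpande et al. (2017). Lemma C.1 rounds a signed kernel to a Markov kernel, a strategy also used by Lou et al. (2024).

### 5.3 MINIMAX TRANSFER LEARNING

Tong et al. (2021) and Zhang et al. (2026) derive optimal weights for combining source and target data. Hanneke & Kpotufe (2019) and Chakraborty & Maity (2026) obtain minimax rates under particular similarity assumptions. Our results say when a Gaussian analysis, under any similarity assumption, answers the question for real samples.

## 6 CONCLUSION

For densities bounded above and below, the χ²-surrogate captures minimax transfer learning up to constant factors in every dimension. The Hellinger surrogate is asymptotically exact above the thresholds $n\asymp k\log k$ and $\alpha=d/4$. Below them, it reveals information about the task distance that real samples do not contain.

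The matching estimators come from a minimax theorem and depend on the loss. We do not claim that they can be computed efficiently.

## A GENERAL LEMMAS AND PROOF OF PROPOSITION 2.3

Throughout, $\mathsf F(s+t)$ is equivalent to $\mathsf F(s)\otimes\mathsf F(t)$ for $\mathsf F=\mathsf P,\mathsf G_R,\mathsf H$, by sufficiency. Domination is transitive, with parameters $(\kappa_1\kappa_2,\ \tau_1+\kappa_1\tau_2)$.

**Lemma A.1.**

*(i) If $\mathcal E_j\succeq_{\kappa_j,\tau_j}\mathcal F_j$ for finitely many $j$, then $\bigotimes_j\mathcal E_j\succeq_{\kappa,\,\kappa\sum_j\tau_j}\bigotimes_j\mathcal F_j$, where $\kappa=\prod_j\kappa_j$.*

*(ii) If a Markov kernel maps $\mathcal E$ to within total variation $\tau$ of $\mathcal F$ for every $\theta$, then $\mathcal E\succeq_{1,\tau}\mathcal F$.*

*(iii) Let $U$ be a preliminary observation with finitely many values, and let the sets $\Theta_v$ satisfy $\mathbb P_\theta(\theta\notin\Theta_U)\le\tau'$ for all $\theta$. If $\mathcal E^v\succeq_{\kappa,\tau}\mathcal F^v$ on $\Theta_v$ for each $v$, then $(U,\mathcal E^U)\succeq_{\kappa,\tau+\tau'}(U,\mathcal F^U)$.*

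*Proof.* (i) Replace one factor at a time. Given all the other factors, the posterior is a finitely supported prior. Apply the hypothesis to it and average.

(ii) Apply the Bayes estimator of $\mathcal F$ to the simulated data. It can be taken with values in the convex hull of $f(\Theta)$, so its loss is at most $\operatorname{diam}(f(\Theta))^2$.

(iii) Put $\pi_v(\theta)=\pi(\theta)\mathbb P_\theta(U=v)\mathbb 1\{\theta\in\Theta_v\}$. When $U=v$, use the Bayes estimator for $\pi_v$ in $\mathcal E^v$. The Bayes risk is at most
$$\kappa\sum_v\operatorname{mmse}_{\pi_v}(f\mid\mathcal F^v)+(\tau+\tau')\operatorname{diam}(f(\Theta))^2.$$
Removing the indicator from $\pi_v$ can only increase the sum, and turns it into $\operatorname{mmse}_\pi(f\mid U,\mathcal F^U)$. ∎

For scalar $f$ with prior variance $\sigma^2$, define the *gain* of an experiment as $\sigma^2-\operatorname{mmse}_\pi(f\mid\mathcal E)$. Covariances below are taken under the prior, and tensors carry the Hilbert–Schmidt norm.

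**Lemma A.2** (Weak observations). *Let an experiment have likelihood ratios $L_\theta>0$ with respect to a probability $\mathbb P_0$. Suppose that, for some Hilbert space vectors $\xi_\theta$ and some $\rho\le1/4$,*
$$\mathbb E_0L_\theta L_{\theta'}=e^{\langle\xi_\theta,\xi_{\theta'}\rangle},\qquad\|\xi_\theta\|\le\rho,\qquad\|L_\theta-1\|_{L^{24}(\mathbb P_0)}\le\rho.$$
*Put $J^2=\|\operatorname{Cov}(f,\xi)\|^2+\frac12\|\operatorname{Cov}(f,\xi^{\otimes2})\|^2$. Then*
$$|\mathrm{gain}-J^2|\le2\sqrt\rho\,J^2+3\rho^6\sigma^2.$$

*Proof.* Center $f$, and put $N=\mathbb E_\pi[fL_\theta]$ and $\bar L=\mathbb E_\pi L_\theta$. Then $\mathrm{gain}=\mathbb E_0[N^2/\bar L]$. Expanding the exponential gives
$$\mathbb E_0N^2=\sum_{j\ge1}\frac{\|\operatorname{Cov}(f,\xi^{\otimes j})\|^2}{j!}\in[J^2,\ J^2+\rho^6\sigma^2/5].$$

The event $E=\{|\bar L-1|>\sqrt\rho\}$ has $\mathbb P_0(E)\le\rho^{12}$, by Markov's inequality. Outside $E$ we have $|1/\bar L-1|\le2\sqrt\rho$.

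By Cauchy–Schwarz, $N^2\le\sigma^2\mathbb E_\pi L_\theta^2$ and $N^2/\bar L\le\mathbb E_\pi[f^2L_\theta]$. The integral of either quantity over $E$ is thus at most $(1+\rho)^2\sigma^2\,\mathbb P_0(E)^{1/2}\le2\rho^6\sigma^2$. Hence
$$|\mathrm{gain}-\mathbb E_0N^2|\le2\sqrt\rho\,\mathbb E_0N^2+2\rho^6\sigma^2,$$
and the claim follows. ∎

A Gaussian shift with signal $\xi_\theta$ has $L_\theta=\exp(W(\xi_\theta)-\|\xi_\theta\|^2/2)$. It satisfies the hypotheses with $\rho=C\sup_\theta\|\xi_\theta\|$ whenever this number is at most $1/4$.

*Proof of Proposition 2.3.* We first compare Bayes risks for a finitely supported prior $\pi$. For (L1), this is the definition. Below, a bar denotes a posterior mean.

For (L2), fix $z$ and let $u(\theta)$ be the target density at $z$. The Bayes risk is the integral over $z$ of $\mathbb E[u\log u-\bar u\log\bar u]$. Since $\log u=\int_0^\infty(\frac1{1+s}-\frac1{u+s})\,ds$, this expectation equals
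$$\int_0^\infty\mathbb E\Big[\frac{\bar u}{\bar u+s}-\frac u{u+s}\Big]ds=\int_0^\infty\frac1s\operatorname{mmse}_{(u+s)\pi}\Big(\frac u{u+s}\Big)ds.$$
Apply domination for each $s$. The measure $(u+s)\pi$ has mass at most $b+s$. The range of $u/(u+s)$ has diameter at most $sb/((a+s)(b+s))$. The additive error is therefore at most $\tau\int_0^\infty b^2(a+s)^{-2}ds=\tau b^2/a$.

For (L3), let $u(\theta)$ be the density of $P_\theta^{(T)}(dx,1)-P_\theta^{(T)}(dx,0)$ at $x$. The Bayes excess error is the integral over $x$ of $\mathbb E\min(\overline{u_+},\overline{u_-})$. This expectation lies between one and two times
$$\mathbb E\frac{\overline{u_+}\;\overline{u_-}}{\overline{u_+}+\overline{u_-}}=\operatorname{mmse}_{|u|\pi}(\mathbb 1\{u>0\}).$$
The comparison follows, since $|u|$ integrates to at most one.

It remains to pass to risk functions. We use the minimax theorem of Fan (1953). It allows minimum and supremum to be exchanged for a function that is convex and lower semicontinuous on a compact convex set in the minimized variable, and affine on a convex set in the other.

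Restrict the actions to the closed convex hull of $f(\Theta)$, to densities with values in $[a,b]$, or to $[0,1]$-valued classifiers, respectively. These are closed bounded convex sets in Hilbert spaces, and they contain the Bayes actions. The estimators then form a weakly compact convex subset of a Hilbert-valued $L^2$ space over the dominating probability.

Each risk is convex and norm continuous on this set, so it is weakly lower semicontinuous. Apply the theorem to $\sum_\theta\pi(\theta)(\mathrm{risk}(\theta)-\kappa\varrho(\theta))$, with $\pi$ supported where $\varrho<\infty$, and with $2\kappa$ in place of $\kappa$ for (L3). ∎

## B PROOF OF THEOREM 3.1 AND COROLLARY 3.3

We work with scalar $f$. Summing over coordinates gives the Hilbert-valued case. Write $p_\theta=dP_\theta/dR$.

**The first relation in (2).** Let $g(Z)$ be the Bayes estimator from one sample, and put $m=\int g\,dR$. In $\mathsf G_R(1/a)$, the statistic $Y(g-m)+m$ has the same mean as $g(Z)$ under every $\theta$. Its variance is
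$$a\operatorname{Var}_R(g)\le a\int\Big(g-\int g\,dP_\theta\Big)^2dR\le\operatorname{Var}_{P_\theta}(g).$$
Hence $\mathsf G_R(1/a)\succeq\mathsf S(1)$. Lemma A.1(i) gives the result for $n$ samples.

**The second relation in (2).** Fix a prior, and put $c(z)=\operatorname{Cov}(f,p_\theta(z))$ and $\bar p=\mathbb E_\pi p_\theta$. Then $\|c\|^2\le b\sigma^2$ in $L^2(R)$. One sample has gain $\int c^2/\bar p\,dR\ge\|c\|^2/b$.

In $\mathsf P(bh)$, the sample size is independent of $\theta$ and equals one with probability $bhe^{-bh}$. So its gain is at least
$$he^{-bh}\|c\|^2\ge h\|c\|^2-b^2h^2\sigma^2.$$

For $\mathsf G_R(h)$, apply Lemma A.2 with $\xi_\theta=\sqrt h(p_\theta-1)$ and $\rho=C\sqrt{bh}$. For small $h$, its gain is at most $h\|c\|^2+C_bh^{5/4}\sigma^2$.

Thus $\mathsf P(bh)\succeq_{1,\,C_b'h^{5/4}}\mathsf G_R(h)$. Take $h=t/(bN)$ and apply Lemma A.1(i) to $N$ copies. The total error is $O(N^{-1/4})$, and we let $N\to\infty$.

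**Relations (3) and (4).** Let $N'$ be Poisson with mean $(1-\epsilon)n$. The mmse is nonincreasing in the sample size, so
$$\operatorname{mmse}(f\mid\mathsf P((1-\epsilon)n))\ge\mathbb P(N'\le n)\operatorname{mmse}(f\mid\mathsf S(n)).$$
The probability is at least $1/2$, since $n$ is a median of the Poisson law with mean $n$. It is also at least $1-e^{-\epsilon^2n/2}$, by the Chernoff bound. This proves (3). Lemma A.1(i) and Proposition 2.3 then give (4). ∎

*Proof of Corollary 3.3.* On a finite subset of $\Theta$, the experiment $\mathsf G_R^{(T)}(s)\otimes\mathsf G_R^{(S)}(t)$ is a finite-dimensional Gaussian shift with information form $s\|g\|^2+t\|Kg\|^2$. A Gaussian shift with a larger information form simulates one with a smaller form by adding noise. Hence
$$\mathsf G_R^{(T)}(s+\gamma_+t)\succeq\mathsf G_R^{(T)}(s)\otimes\mathsf G_R^{(S)}(t)\succeq\mathsf G_R^{(T)}(s+\gamma_-t).$$
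Combine this with (2), and with (3) at $\epsilon=0$. ∎

## C PROOF OF THEOREM 3.4

### C.1 EQUIVALENCE

**Lemma C.1.** *Let $\phi$ be holomorphic near $0$ and real on the real axis, with $\phi(0)=0$ and $\phi'(0)=1$. Let $\gamma>1$. There are $\delta,c,C>0$ such that, for every $\lambda>0$, a single Markov kernel maps $\mathcal N(x,1/\lambda)$ to within total variation $Ce^{-c\lambda}$ of $\mathcal N(\phi(x),\gamma/\lambda)$ for all $|x|\le\delta$.*

*Proof.* We may assume $\lambda$ is large. Put $\eta=(1-1/\gamma)/2$ and $F_0(w)=w^2-\phi(w)^2/\gamma$. Choose $s>0$ such that, on $|w|\le2s$,
$$|\phi'|\le1.2,\qquad|\phi'|^2\le\gamma(1-\eta),\qquad|F_0''-4\eta|\le\eta.$$
Then take $\delta$ sufficiently small compared with $s$. For real $y$, and real $z$ with $|z|\le2\delta$, define
$$g_y(w)=\sqrt{\tfrac\lambda{2\pi\gamma}}\,e^{-\lambda(y-\phi(w))^2/(2\gamma)},\qquad K(y|z)=\sqrt{\tfrac\lambda{2\pi}}\int_{-s}^sg_y(z+it)\,e^{-\lambda t^2/2}dt.$$
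The function $K$ is real by conjugate symmetry. The bound on $\phi'$ gives
$$|g_y(z+it)|\,e^{-\lambda t^2/2}\le\sqrt\lambda\exp\Big(-\frac{\lambda(y-\operatorname{Re}\phi(z+it))^2}{2\gamma}-\frac{\lambda\eta t^2}2\Big).\tag{5}$$

*The kernel has the right output.* The integral of $K(y|z)$ against $\mathcal N(x,1/\lambda)$ over $|z|\le2\delta$ equals
$$\frac\lambda{2\pi}\iint g_y(w)\,e^{-\lambda|w-x|^2/2}\,d^2w,$$
taken over a rectangle that contains the disc $|w-x|\le\delta$. By (5), the part outside the disc is $O(e^{-c\lambda})$. By the mean value property, the disc contributes $g_y(x)(1-e^{-\lambda\delta^2/2})$. The result is $g_y(x)+O(e^{-c\lambda})$, uniformly in $y$.

*Its mass is nearly one.* For complex $w$ we have $\int_{\mathbb R}g_y(w)\,dy=1$. For $|t|\le\delta$ we have $|\phi(z+it)|\le3\delta$. By (5), therefore, $\int_{|y|\le4\delta}K(y|z)\,dy=1+O(e^{-c\lambda})$.

*It is nearly nonnegative.* Let $|y|\le4\delta$ and $F(w)=(w-z)^2-(y-\phi(w))^2/\gamma$. Then
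$$K(y|z)=\frac{\lambda}{2\pi i\sqrt\gamma}\int_{z-is}^{z+is}e^{\lambda F(w)/2}\,dw.$$
For small $\delta$ we have $|F''-4\eta|\le2\eta$ on $|w|\le2s$, and $F'$ has a real zero $w_*=O(\delta)$. Move the contour to the vertical segment through $w_*$.

On the two horizontal segments, $\operatorname{Re}F=\operatorname{Re}F_0(\pm is)+O(\delta)\le-\eta s^2$. They contribute $O(e^{-c\lambda})$.

On the vertical segment, $F(w_*+it)-F(w_*)=-F''(w_*)t^2/2+O(|t|^3)$, and its real part is at most $-\eta t^2$. Therefore
$$\int_{-s}^se^{\lambda F(w_*+it)/2}dt=e^{\lambda F(w_*)/2}\Big(\sqrt{\tfrac{4\pi}{\lambda F''(w_*)}}+O(\lambda^{-1})\Big)>0,$$
where the integral is again real by symmetry. So $K(y|z)\ge-Ce^{-c\lambda}$.

Finally, restrict the positive part of $K(\cdot|z)$ to $|y|\le4\delta$ and normalize it. Output $0$ when $|z|>2\delta$. By the three estimates and Gaussian tail bounds, this kernel has the required accuracy. ∎

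In the remaining proofs, $\gtrsim$ means $\succeq_{1,\tau}$ with $\tau$ smaller than every power of $n$. For fixed $\gamma>1$ and $t\ge n$, Poisson tail bounds and Lemma A.1(ii) give
$$\mathsf S(\gamma t)\gtrsim\mathsf P(t),\qquad\mathsf P(\gamma t)\gtrsim\mathsf S(t).\tag{6}$$

*Proof of Theorem 3.4(i).* Fix $\gamma=1+\epsilon$ and a sufficiently small $\delta>0$. From either $\mathsf S(\epsilon n)$ or $\mathsf H(\epsilon n)$, estimate each probability and round to a fine finite net of the class. By Chernoff or Gaussian tail bounds, the resulting pilot $r$ satisfies
$$\max_z|P(z)/r(z)-1|\le\delta$$
except with probability $2ke^{-cnp_{\min}}$. Since $k\le1/p_{\min}\le n$, this is smaller than every power of $n$. By Lemma A.1(iii), we may fix $r$ and assume the displayed bound.

Put $x_z=P(z)/r(z)-1$ and $\phi(x)=2\sqrt{1+x}-2$. Up to affine changes, $\mathsf G_r(t)$ and $\mathsf H(t)$ have independent coordinates
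$$\mathcal N\big(x_z,\ 1/(t\,r(z))\big)\qquad\text{and}\qquad\mathcal N\big(\phi(x_z),\ 1/(t\,r(z))\big).$$
Apply Lemma C.1 in each coordinate, once to $\phi$ and once to $\phi^{-1}$. The total error is at most $Cke^{-cnp_{\min}}$. Together with (2) and (6), this gives
$$\mathsf S(\gamma^3n)\gtrsim\mathsf P(\gamma^2n)\succeq\mathsf G_r(\gamma n)\gtrsim\mathsf H(n),\qquad\mathsf H(\gamma^2n)\gtrsim\mathsf G_r(\gamma n)\succeq\mathsf S(n).$$
Since $\epsilon$ is arbitrary, risk equivalence follows. ∎

### C.2 FAILURE OF EQUIVALENCE

Let $N=\min(n,k)$, which tends to infinity. Let $j$ be the largest even integer at most $(\log N)/7$. Define probabilities $\nu_0,\nu_1$ on $[0,1/2]$, with disjoint supports, by
$$\nu_0-\nu_1=2^{1-j}\sum_{i=0}^j(-1)^i\binom ji\delta_{i/(2j)}.$$
Their moments agree up to order $j-1$.

Let $f$ be a fair bit. Group the symbols into $\lfloor k/2\rfloor$ pairs with probabilities $(1\pm x_l)/k$, where the $x_l$ are i.i.d. from $\nu_f$. A leftover symbol has probability $1/k$.

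**The surrogate detects $f$.** Let $\psi(x)=\sqrt{1+x}+\sqrt{1-x}$. Since $j$ is even,
$$|\psi^{(j)}|\ge2\,j!\,\Big|\binom{1/2}j\Big|\ge j!/j^2\qquad\text{on }[0,1/2].$$
The mean value theorem for finite differences gives
$$\Big|\int\psi\,d(\nu_0-\nu_1)\Big|\ge2^{1-j}(2j)^{-j}j!/j^2\ge24^{-j}.$$

Take $\mu$ uniform. Up to a constant, the statistic $Y(1)$ equals $\frac2k\sum_l\psi(x_l)+\mathcal N(0,1/n)$. Its two conditional means differ by at least $24^{-j}/2$, and its conditional variances are at most $2/N$. Since $2\log24<7$, we have $N\,24^{-2j}\to\infty$. So the mmse tends to zero.

**Real samples do not.** By (6), it suffices to consider $\mathsf P(3n)$. Put $\lambda=3n/k$, so that $\lambda\le j$ for small $c$ and large $n$.

For one pair, the likelihood ratios against $x=0$ satisfy $\mathbb E_0L_xL_{x'}=e^{2\lambda xx'}$. The $\nu_0$-mixture of these ratios is at least $\nu_0(\{0\})=2^{1-j}$. Hence the χ²-divergence between the two mixtures is at most
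$$2^{j-1}\sum_{i\ge j}\frac{(2\lambda)^i4^{-i}}{i!}\le\frac{\lambda^j}{j!}\le\Big(\frac{e\lambda}j\Big)^j.$$

If $n\ge k$, then eventually $j\ge(\log k)/8$ and $\lambda\le24cj$. So $k(e\lambda/j)^j\to0$ when $24ec\le e^{-9}$. If $n<k$, then $k(e\lambda/j)^j\le n(3e/j)^j\to0$.

The pairs are independent given $f$, so the total χ²-divergence tends to zero. The mmse therefore tends to $1/4$. ∎

## D PROOF OF THEOREM 4.1 AND THEOREM 4.2

A *cell* $B$ is a cube of side $w$ times one label. Let $\Pi$ be the projection in $L^2(B,\mu)$ onto polynomials of degree less than $\alpha$, with orthonormal basis $(e_j)$. Scaling and Taylor's theorem give
$$\sup_B\sum_je_j^2\le Cw^{-d},\qquad\sup_B|u-\Pi u|\le Cw^\alpha\|u\|_{C^\alpha}.\tag{7}$$
The functions $\sqrt p$, for $p\in\mathcal C(\alpha,M)$, have uniformly bounded Hölder norms.

**Lemma D.1** (Pilot). *Let $0<\beta<\alpha/(2\alpha+d)$. From either $\mathsf S(m)$ or $\mathsf H(m)$, one can compute $\hat r$ in a finite subset of $\mathcal C(\alpha,M)$ such that, for large $m$ and uniformly over the class,*
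$$\mathbb P(\|\hat r-p\|_\infty>m^{-\beta})\le e^{-m^c}.$$

*Proof.* Use cells with $w\asymp m^{-1/(2\alpha+d)}$. Estimate without bias the coefficients of $\Pi p$ in the first experiment, or of $\Pi\sqrt p$ in the second. By (7), the approximation error is $o(m^{-\beta})$.

There are $O(m)$ coefficients, with a bounded number in each cell. Fix a small $c_1>0$. By Bernstein's inequality or the Gaussian tail bound, each coefficient contributes more than $c_1m^{-\beta}$ to the uniform error with probability at most $2\exp(-c_2m^{1-2\beta}w^d)$. Here $m^{1-2\beta}w^d$ is a positive power of $m$.

Square the estimate in the second case. Then round to a sufficiently fine finite net of the class, which exists by the Arzelà–Ascoli theorem. ∎

### D.1 FORMULATION 1

Fix $\epsilon>0$. By Lemmas D.1 and A.1(iii), we may condition on the pilot $r$ and assume $\|p_\theta/r-1\|_\infty=o(1)$. Then (2) and (6) give
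$$\mathsf S((1+\epsilon/2)n)\gtrsim\mathsf G_r(n),\qquad\mathsf G_r((1+\epsilon)n)\succeq\mathsf S(n).$$
The pilot uses $o(n)$ samples, so Theorem 4.1 follows. ∎

### D.2 FORMULATION 2 FOR $\alpha>d/4$

Since $\alpha>d/4$, we can choose $\beta$ with $1/6<\beta<\alpha/(2\alpha+d)$. Fix $\epsilon\in(0,1)$. In whichever experiment is to dominate, spend $\epsilon n$ of the sample size on the pilot. By Lemma A.1(iii), we may fix $r\in\mathcal C(\alpha,M)$ and assume
$$u_\theta\triangleq\sqrt{p_\theta}-\sqrt r\qquad\text{satisfies}\qquad\|u_\theta\|_\infty\le\Delta\triangleq Cn^{-\beta}.$$
By (6), and since $\epsilon$ is arbitrary, it suffices to prove, uniformly in $r$, that
$$\mathsf P((1+\epsilon)n)\succeq_{1+o(1),\,0}\mathsf H(n),\qquad\mathsf H((1+\epsilon)n)\succeq_{1+o(1),\,0}\mathsf P(n).\tag{8}$$

Let $\lambda$ be a large constant, chosen below. Partition $\mathcal Z$ into cells of side $w=1/\lfloor(n/\lambda)^{1/d}\rfloor$, so that $\lambda\le nw^d\le2\lambda$ for large $n$. Both experiments are products over these $O(n)$ cells. Put
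$$\zeta_n=\Delta^6+w^{4\alpha},\qquad\text{so that}\qquad n\zeta_n\to0.$$
Fix one cell $B$, a prior, and a scalar $f$. Constants $C$ may depend on $\lambda$ and $\epsilon$, but $C_0$ and $C_1$ do not.

**Step 1: the gain from one cell.** Define two elements of $L^2(B,\mu)$:
$$v_\theta^{\mathsf H}=2u_\theta,\qquad v_\theta^{\mathsf P}=\frac{p_\theta-r}{\sqrt r}=2u_\theta+\frac{u_\theta^2}{\sqrt r}.$$
For $\mathsf F\in\{\mathsf H,\mathsf P\}$ and $n\le t\le2n$, let $L_\theta$ be the likelihood ratio of $p_\theta$ against $r$ in $\mathsf F(t)$ restricted to $B$.

For $\mathsf H$, this is a Gaussian shift with signal $\sqrt t\,v_\theta^{\mathsf H}$, whose norm is at most $C\Delta$. For $\mathsf P$,
$$L_\theta=e^{-t\int_B(p_\theta-r)\,d\mu}\prod_{Z_i\in B}\frac{p_\theta(Z_i)}{r(Z_i)},\qquad\mathbb E_0L_\theta L_{\theta'}=e^{t\langle v_\theta^{\mathsf P},v_{\theta'}^{\mathsf P}\rangle}.$$
Here $\|\sqrt t\,v_\theta^{\mathsf P}\|\le C\Delta$ and $|\log L_\theta|\le C\Delta(1+N_B)$, where the count $N_B$ is Poisson with bounded mean. So $\|L_\theta-1\|_{24}\le C\Delta$.

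Lemma A.2 thus applies to both experiments with $\rho=C\Delta$. Define
$$J_t(\mathsf F)^2=t\,\|\operatorname{Cov}(f,v^{\mathsf F})\|^2+\tfrac{t^2}2\,\|\operatorname{Cov}(f,v^{\mathsf F}\otimes v^{\mathsf F})\|^2.$$
The gain from the cell satisfies
$$|\mathrm{gain}_t(\mathsf F)-J_t(\mathsf F)^2|\le C\sqrt\Delta\,J_t(\mathsf F)^2+C\zeta_n\sigma^2.\tag{9}$$

**Step 2: the second-order term absorbs the nonlinearity.** Define a linear map $A:L^2(B)\otimes L^2(B)\to L^2(B)$ by
$$A(g\otimes h)=(2g-\Pi g)\,\Pi h.$$
It depends only on the component $\sum_jg_j\otimes e_j$ of its argument, which it sends to $\sum_j(2g_j-\Pi g_j)e_j$. Pointwise Cauchy–Schwarz and (7) give $\|A\|\le C_0w^{-d/2}$. Moreover,
$$u^2=A(u\otimes u)+(u-\Pi u)^2,\qquad\|(u-\Pi u)^2\|_{L^2(B)}\le Cw^{d/2+2\alpha}.$$

Take covariances with $f$. Since $r\ge1/M$ and $w^{-d/2}\le\sqrt{n/\lambda}$,
$$\sqrt n\,\|\operatorname{Cov}(f,v^{\mathsf P}-v^{\mathsf H})\|\le C_1\lambda^{-1/2}J_n(\mathsf H)+Cw^{2\alpha}\sigma.$$
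For the second-order terms,
$$n\,\|v^{\mathsf P}\otimes v^{\mathsf P}-v^{\mathsf H}\otimes v^{\mathsf H}\|\le Cnw^d\Delta^3\le C\Delta^3.$$
The triangle inequality now gives
$$|J_n(\mathsf P)-J_n(\mathsf H)|\le C_1\lambda^{-1/2}J_n(\mathsf H)+C\sqrt{\zeta_n}\,\sigma.$$
Choose $\lambda$ with $C_1\lambda^{-1/2}\le\epsilon/20$. For either ordering $(\mathsf F,\mathsf F')$ of the two experiments, we obtain
$$J_n(\mathsf F')^2\le(1+\epsilon/2)\,J_n(\mathsf F)^2+C\zeta_n\sigma^2.\tag{10}$$

**Step 3: replacing the cells.** By definition, $J_{(1+\epsilon)n}(\mathsf F)^2\ge(1+\epsilon)J_n(\mathsf F)^2$. For large $n$, this margin absorbs the multiplicative errors in (9) and (10). Hence
$$\mathrm{gain}_n(\mathsf F')\le\mathrm{gain}_{(1+\epsilon)n}(\mathsf F)+C\zeta_n\sigma^2.$$
Also, (9) gives $\mathrm{gain}_n(\mathsf F')\le C\Delta^2\sigma^2\le\sigma^2/2$. So $\sigma^2$ is at most twice the mmse in $\mathsf F'(n)$ restricted to $B$. On this cell, therefore,
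$$\mathsf F((1+\epsilon)n)\succeq_{1+2C\zeta_n,\;0}\mathsf F'(n).$$
Lemma A.1(i) multiplies these factors over $O(n)$ cells. The product is $e^{O(n\zeta_n)}=1+o(1)$, which proves (8). ∎

### D.3 FORMULATION 2 FOR $\alpha\le d/4$

Let $\psi$ be smooth, compactly supported in $(0,1)^d$, and odd under $x_1\mapsto1-x_1$, with $\int\psi^2=1$. Divide $\mathcal X$ into $k$ equal cubes, and let $\psi_l$ be the copy of $\psi$ on cube $l$, with the same height. Put
$$p_\omega(x,y)=1+h\sum_{l=1}^k\omega_l\psi_l(x),\qquad\omega\in\{\pm1\}^k,\qquad h=c_0k^{-\alpha/d}.$$
For small $c_0\le1$, these densities lie in $\mathcal C(\alpha,M)$. By oddness, $\eta\triangleq H^2(\mu,p_\omega)$ does not depend on $\omega$, and $\eta\sim h^2/8$.

Let $f$ be a fair bit. Take $p=1$ if $f=0$, and $p=p_\omega$ with uniform $\omega$ if $f=1$. For $2n$ samples, the two hypotheses satisfy
$$\chi^2=\mathbb E_{\omega,\omega'}\big(1+h^2\langle\omega,\omega'\rangle/k\big)^{2n}-1\le e^{2n^2h^4/k}-1.$$
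For laws $P_0,P_1$, the gain for a fair bit is $\frac18\int(dP_1-dP_0)^2/(dP_1+dP_0)\le\chi^2/8$. Thus
$$\operatorname{mmse}(f\mid\mathsf S(2n))\ge\tfrac14-\tfrac18\big(e^{2n^2h^4/k}-1\big).\tag{11}$$

In $\mathsf H(n)$, the statistic $1-Y(1)/2$ is unbiased for $H^2(\mu,p)$ under every $p$, and has variance $1/(4n)$. Linear estimation from it gives
$$\operatorname{mmse}(f\mid\mathsf H(n))\le\frac1{4(1+n\eta^2)}.\tag{12}$$

**The case $\alpha=d/4$.** Take $k\sim Kn$ for a constant $K$. The bound (11) tends to $\frac14-O(K^{-2})$. The bound (12) tends to $\frac14(1+c_0^4/(64K))^{-1}$. For large $K$, the second limit is strictly smaller than the first. So Definition 2.2 fails for small $\epsilon$.

**The case $\alpha<d/4$.** Let $k$ be the smallest $d$-th power that is at least $(4n^2)^{d/(4\alpha+d)}$. Then the bound (11) is at least $1/8$. The Bayes risk for $H^2(\mu,p)=\eta f$ from $2n$ samples is therefore at least
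$$\eta^2/8\asymp n^{-8\alpha/(4\alpha+d)}.$$
The surrogate attains risk $1/(4n)$ uniformly, which is smaller by a power of $n$. Samples from $P^{(T)}=\mu$ carry no information about $p$. This proves the failure of risk equivalence and the last claim of Theorem 4.2. ∎
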